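\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ex}{\operatorname{ex}}
\onecolumn

\begin{document}

\title{Weight Hierarchies of Optimal Locally Repairable Codes:\\ Array Codes versus Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{locally repairable code} (LRC) with all-symbol $(r,\delta)$-locality is optimal if it attains the Singleton-like bound. We ask when optimal LRCs exist over some alphabet, and how large their \emph{generalized Hamming weights} (GHWs) can be. Write $k=\kappa r-a$ and $n=N(r+\delta-1)-b$ with the least nonnegative $a$ and $b$, where $k>r$. For $r\ge 24a$ and all $n$ and $\delta$, we prove that an optimal LRC exists if and only if $N\ge\kappa$ and some multigraph with $N$ vertices and $b$ edges has at most $a$ edges on every $\kappa$ vertices. In this range the best weight hierarchies are given by an explicit formula in these multigraphs. The existence criterion, previously known for $\delta=2$, also holds for every $a$ when $\kappa\ge14$ and $r$ is large in terms of $\kappa$. Our codes are array codes of any prescribed characteristic, obtained from product codes by replacing scalars with partially commuting operators. We also show that linear codes are insufficient. For every $r\ge3$ there are infinitely many parameter sets for which an array code attains the generalized Singleton-like bound on a GHW and no linear code over any field does. For LRCs with availability two, the same happens for the minimum distance.
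\end{abstract}

\section{Introduction}
Locally repairable codes allow a few erased symbols to be recovered from a small part of the codeword. Let $\C\subseteq\Sigma^n$ be a code with $|\Sigma|=Q$ and $|\C|=Q^k$, and let $\C_X$ be its projection to $X\subseteq[n]$. Fix integers $1\le r<k$ and $\delta\ge2$, and put $s=r+\delta-1$. A \emph{repair group} is a nonempty set $R$ of at most $s$ coordinates such that distinct words of $\C_R$ differ in at least $\delta$ positions. If the repair groups cover $[n]$, then $\C$ is an $(n,k,r,\delta)$ LRC. Its minimum distance obeys the Singleton-like bound \cite{Gopalan,Prakash}
\begin{equation}\label{singleton}
d\le n-k+1-\left(\lceil k/r\rceil-1\right)(\delta-1),
\end{equation}
and $\C$ is called \emph{optimal} in case of equality. An \emph{array code} with sub-packetization $\alpha$ is an $\F_q$-linear code over $\Sigma=\F_q^\alpha$. A \emph{linear code} is an array code with $\alpha=1$. Throughout, we write
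\begin{equation*}
k=\kappa r-a,\quad 0\le a<r,\qquad\qquad n=Ns-b,\quad 0\le b<s.
\end{equation*}

For $b=0$ and $N\ge\kappa$, optimal LRCs are well known \cite{Prakash,TamoBarg}. Song \emph{et al.} \cite{Song} asked for which parameters they exist over large fields, and left two regions undecided. Westerb\"ack \emph{et al.} \cite{Westerback} narrowed the open cases to a part of the range $b>a\ge\kappa-1$, and further cases were treated in \cite{Wang,CaiFan}. For $\delta=2$, Khabbazian \cite{Khabbazian} proved that the question is equivalent to an extremal problem for multigraphs.

All our multigraphs are loopless. Let $e(S)$ be the number of edges inside a vertex set $S$, and let $e_j(G)$ be the maximum of $e(S)$ over $|S|=j$. For $N\ge\kappa$, let $\ex(N,\kappa,a)$ be the largest number of edges of a multigraph $G$ on $N$ vertices with $e_\kappa(G)\le a$; see \cite{FK}. The criterion of \cite{Khabbazian} is $b\le\ex(N,\kappa,a)$, and the codes there have a random parity-check matrix of prescribed support. For $\delta=2$ we have $b\le r$, so the repair groups overlap very little. For larger $\delta$, a group may share far more than $r$ of its coordinates with other groups. Once $b>Nr-k$, the $N(\delta-1)$ local checks outnumber the redundancy $n-k$, and they have to be made dependent by design.

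Generalized Hamming weights were introduced by Wei \cite{Wei}. For an arbitrary code we put
\begin{equation*}
\rk(X)=\lfloor\log_Q|\C_X|\rfloor,\qquad d_i=n-\max\{|X|:\rk(X)\le k-i\},\quad 1\le i\le k.
\end{equation*}
Then $d_1=d$, and for a linear code $d_i$ is the least support size of an $i$-dimensional subcode. The sequence $(d_1,\dots,d_k)$ is the \emph{weight hierarchy}. Hao, Xia, Chen and Fu \cite{Hao} proved the generalized Singleton-like bound
\begin{equation}\label{gsingleton}
d_i\le n-k+i-\left(\left\lceil\frac{k-i+1}{r}\right\rceil-1\right)(\delta-1)
\end{equation}
for linear codes with $\delta=2$. They showed that optimal LRCs attain it for all $i$ when $a=0$, and gave lower bounds when $a>0$. General $\delta$ is treated in \cite{HaoChen}.

In this paper we construct optimal LRCs with heavily overlapping repair groups. Call a multigraph $G$ \emph{admissible} if it has $N\ge\kappa$ vertices, $b$ edges, and $e_\kappa(G)\le a$. Define
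\begin{equation}\label{Di}
D_i(G)=n-k+i-(\delta-1)\max\{j:\ 0\le j<\kappa,\ jr-e_j(G)\le k-i\}.
\end{equation}
Note that $D_1(G)$ is the right side of (\ref{singleton}). Our results are the following.
\begin{enumerate}
\item Every optimal LRC, over any alphabet, satisfies $d_i\le D_i(G)$ for all $i$ and some admissible $G$. If $r\ge24a$, then for every admissible $G$ the sequence $(D_i(G))_i$ is the weight hierarchy of an array LRC, in every characteristic (Theorems \ref{thm:upper}--\ref{thm:main}).
\item An optimal LRC exists if and only if $N\ge\kappa$ and $b\le\ex(N,\kappa,a)$, provided that $r\ge24a$, or that $\kappa\ge14$ and $r\ge r_0(\kappa)$. There is no restriction on $n$ or $\delta$ (Theorem \ref{thm:main}).
\item For every $r\ge3$ there are parameters for which an array code with $\alpha=2$ attains (\ref{gsingleton}) for a certain $i>1$, while no linear code over any field does (Theorem \ref{thm:ghwsep}). For LRCs with availability two the same happens for (\ref{singleton}), and unbounded sub-packetization is needed even for fixed $k$ and $r$ (Theorem \ref{thm:dsep}).
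\end{enumerate}

The construction starts from a product code, in which every row meets every column. We replace the scalars that define rows and columns by operators. A row and a column still share a symbol when their operators commute, and otherwise they can be made independent. Since every bipartite commutation pattern can be realized on a tensor product, we can prescribe the overlaps. Generic operators on overlapping tensor factors are familiar from quantum satisfiability \cite{Laumann}. The use of long symbols to handle an arbitrary graph at constant rate was suggested to us by the secret sharing schemes of Applebaum and Arkis \cite{Applebaum}. That array codes can have non-representable matroids goes back to Simonis and Ashikhmin \cite{Simonis}.

Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:arr} contains the operator construction, and Section \ref{sec:opt} turns it into optimal LRCs. Section \ref{sec:lin} proves the two separations from linear codes, and Section \ref{sec:con} lists what remains open.

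\section{Upper Bounds on the GHWs of Optimal LRCs}\label{sec:upper}
This section adapts the counting arguments of \cite{Song,Westerback,Khabbazian} to all GHWs and all alphabets.

Put $\nu(X)=|X|-\rk(X)$. Adding a coordinate raises $\rk$ by $0$ or $1$, so $\nu$ is monotone. The \emph{closure} of $X$ consists of all coordinates that are determined by those in $X$. It has the same rank as $X$. If $X$ is closed and a repair group $R$ is not contained in $X$, then $|R\setminus X|\ge\delta$, and any $\delta-1$ coordinates of $R\setminus X$ are determined by the rest of $R$. Hence
\begin{equation}\label{step}
\rk(X\cup R)\le\rk(X)+r,\qquad \nu(X\cup R)\ge\nu(X)+\delta-1 .
\end{equation}
Also, if $X$ is any set with $\rk(X)\le k-i$, then adding $k-i-\rk(X)$ coordinates to it shows that
\begin{equation}\label{extend}
d_i\le n-k+i-\nu(X).
\end{equation}

\begin{Lemma}\label{lem:structure}
Every $(n,k,r,\delta)$ LRC satisfies (\ref{gsingleton}). Suppose that equality holds for some $i$, and put $\ell=k-i+1$ and $t=\lceil\ell/r\rceil$. Let $U$ be the union of a sequence of $j\ge0$ repair groups, none contained in the union of the earlier ones.
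\begin{enumerate}
\item[(a)] If $j<t$, then $U$ is closed and $\nu(U)=j(\delta-1)$.
\item[(b)] If $j\le t$, then $js-|U|\le tr-\ell$. Moreover, such a sequence of length $t$ exists.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $0\le j<t$ and $\rk(X)\le jr$. Repeat the following $t-1-j$ times: pass to the closure, and adjoin a repair group not contained in it. The rank stays at most $(t-1)r\le k-i$, so such a group always exists. By (\ref{step}) and (\ref{extend}),
\[
d_i\le n-k+i-\nu(X)-(t-1-j)(\delta-1).
\]
Taking $X=\emptyset$ and $j=0$ gives (\ref{gsingleton}). In case of equality, it follows that $\nu(X)\le j(\delta-1)$ whenever $j<t$ and $\rk(X)\le jr$.

We now use induction on $j\le t$. By (\ref{step}) and (a) for $j-1$, we have $\rk(U)\le jr$ and $\nu(U)\ge j(\delta-1)$. For $j<t$, the bound just proved, applied to the closure of $U$, gives (a). For $j=t$, (\ref{extend}) forces $\rk(U)\ge\ell$. Thus $|U|\ge\ell+t(\delta-1)$, which is (b). A shorter sequence has $\rk(U)<k$, so it can be extended, and extending it does not decrease $js-|U|$.
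\end{proof}

Given repair groups $R_1,\dots,R_M$ with $M\ge2$, form a multigraph on $[M]$ as follows. For each coordinate lying in at least two of the groups, insert a tree on the corresponding vertices. For each $v$, insert $s-|R_v|$ further edges from $v$ to arbitrary other vertices. Any such multigraph is an \emph{overlap multigraph} of the groups. With $R_S=\bigcup_{v\in S}R_v$, it satisfies
\begin{equation}\label{overlap}
e(S)\le s|S|-|R_S|,\qquad\mbox{with equality for } S=[M].
\end{equation}
Indeed, a coordinate in $m\ge1$ groups of $S$ contributes $m-1$ to $\sum_{v\in S}|R_v|-|R_S|$, and its tree has at most $m-1$ edges inside $S$.

\begin{Theorem}\label{thm:upper}
For every optimal $(n,k,r,\delta)$ LRC there is an admissible multigraph $G$ such that $d_i\le D_i(G)$ for $1\le i\le k$.
\end{Theorem}
\begin{proof}
Apply Lemma \ref{lem:structure} with $i=1$, so that $t=\kappa$. By (b), $n\ge\kappa s-a$, and hence $N\ge\kappa$. A minimal cover of $[n]$ by repair groups has at least $N$ members. Take $N$ of them. By (\ref{overlap}), their overlap multigraph has at least $Ns-n=b$ edges. Delete edges until exactly $b$ remain, and call the result $G$. It is admissible by (\ref{overlap}) and (b).

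Let $j$ attain the maximum in (\ref{Di}), and let $S$ be a $j$-set with $e(S)=e_j(G)$. By (a) and (\ref{overlap}), $\nu(R_S)=j(\delta-1)$ and $\rk(R_S)\le jr-e_j(G)\le k-i$. Now (\ref{extend}) gives $d_i\le D_i(G)$.
\end{proof}

\begin{Remark}
If $a=0$, an admissible multigraph has no edges. Then $D_i(G)$ is the right side of (\ref{gsingleton}), in agreement with \cite{Hao}.
\end{Remark}

\section{Arrangements from Partially Commuting Operators}\label{sec:arr}
Fix a prime $p$, and let $\K$ be the algebraic closure of $\F_p$. An \emph{arrangement} of width $\alpha$ on a multigraph consists of subspaces of a finite-dimensional $\K$-space $V$:
\begin{itemize}
\item a space $W_v$ of dimension $r\alpha$ for each vertex $v$;
\item a space $Y_e\subseteq W_u\cap W_v$ of dimension $\alpha$ for each edge $e=uv$.
\end{itemize}
We require that any $r$ or fewer edges at a common vertex have independent spaces.

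Below, $(S,T)$ always denotes a vertex set $S$ and a set $T$ of edges with no end in $S$, and $\Delta(T)$ is the maximum degree of $T$. Write $W_S=\sum_{v\in S}W_v$, $Y_T=\sum_{e\in T}Y_e$ and $\rho(S,T)=\alpha^{-1}\dim(W_S+Y_T)$. The pair $(S,T)$ is \emph{free} if
\[
\rho(S,T)\ge r|S|-e(S)+|T|.
\]

Let $\gamma(S)$ be the largest number of edges joining $S$ to one vertex outside $S$. For $\ell>r$ and $t=\lceil\ell/r\rceil$, an arrangement on $G$ is \emph{$\ell$-good} if $G$ has at least $t$ vertices, $e_t(G)\le tr-\ell$, and
\begin{equation}\label{good}
\rho(S,T)\ge\min\{\ell,\ r|S|-e(S)+|T|\}
\end{equation}
holds in two cases: when $|S|=t$ and $T=\emptyset$, and when $|S|<t$ and $|T|\le r-\gamma(S)$. Note that $\gamma(S)\le e_t(G)<r$ for $|S|<t$. The aim of this section is to construct good arrangements.

\subsection{Bipartite Graphs}
We use the following characterization of full non-commutative rank; see \cite{FR,IQS} and \cite[Lemma 1.8]{DM}.

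\begin{Proposition}\label{prop:nc}
Let $L_1,\dots,L_h:P\to P'$ be linear maps of finite-dimensional $\K$-spaces. Suppose that $\dim\sum_jL_jZ\ge\dim Z$ for every subspace $Z\subseteq P$. Then there are an integer $\beta\ge1$ and $\beta\times\beta$ matrices $\xi_j$ over $\K$ such that $\sum_jL_j\otimes\xi_j$ is injective.
\end{Proposition}

\begin{Lemma}\label{lem:sparse}
Let $T$ be the edge set of a simple bipartite graph with classes $A$ and $B$, and let $m\ge\Delta(T)+\sqrt{|T|}$ be an integer. Let $z_v\in\K^m$ $(v\in B)$ be vectors, any $m$ or fewer of which are independent. Then for some $\beta$ there are $\beta\times\beta$ matrices $\xi_{u,i}$ $(u\in A,\ i\in[m])$ such that the map
\[
(\K^\beta)^T\to(\K^\beta)^{m\times m},\qquad (h_{uv})\mapsto\Big(\sum_{uv\in T}z_{v,j}\,\xi_{u,i}h_{uv}\Big)_{i,j}
\]
is injective. The same then holds for every multiple of $\beta$.
\end{Lemma}
\begin{proof}
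Assume $T\ne\emptyset$ and put $\Delta=\Delta(T)$. We apply Proposition \ref{prop:nc} to the maps $L_{u,i}:\K^T\to\K^m\otimes\K^m$ given by $L_{u,i}(h)=\varepsilon_i\otimes\sum_{v:\,uv\in T}h_{uv}z_v$, where $\varepsilon_i$ is the $i$-th unit vector.

Let $0\ne Z\subseteq\K^T$. Let $Z_u$ be the projection of $Z$ to the edges at $u$, viewed as a subspace of $\K^B$. Then $\lambda:=\sum_u\dim Z_u\ge\dim Z$. Moreover $\sum L_{u,i}Z=\K^m\otimes Z'$, where $Z'$ is the image of $\sum_uZ_u$ under the map $\K^B\to\K^m$, $\varepsilon_v\mapsto z_v$. So it suffices to show that $\dim Z'\ge\lambda/m$. Suppose not.

Order $B$, and let $\Lambda_u$ be the set of leading positions of nonzero vectors in $Z_u$, so that $|\Lambda_u|=\dim Z_u$. For $J\subseteq A$ put $\Lambda_J=\bigcup_{u\in J}\Lambda_u$ and $\deg J=\sum_{u\in J}\deg u$. If $\deg J\le m$, the vectors $z_v$ of the neighbors of $J$ are independent, so $|\Lambda_J|\le\dim Z'<\lambda/m$. Each $v$ lies in at most $\Delta$ of the sets $\Lambda_u$. For such $J$ we therefore have
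\[
\sum_{u\in A}|\Lambda_u\setminus\Lambda_J|\ge\lambda-\Delta|\Lambda_J|\ge\theta|T|,\qquad\mbox{where }\theta=\frac{\lambda(m-\Delta)}{m|T|}>0.
\]
Hence some $u\notin J$ of positive degree satisfies $|\Lambda_u\setminus\Lambda_J|\ge\theta\deg u$. Start from $J=\emptyset$, and add such a vertex as long as $\deg J\le m-\Delta$. At the end $m-\Delta<\deg J\le m$, and $|\Lambda_J|\ge\theta(m-\Delta)\ge\lambda/m$ because $(m-\Delta)^2\ge|T|$. This is a contradiction.

For multiples of $\beta$, use block diagonal matrices.
\end{proof}

We now give the construction. Let $H$ be a simple bipartite graph with classes $A$ and $B$, and let $\beta\ge1$. Put
\[
\HH=\K^\beta\otimes\bigotimes_{(u,v)}\K^2,\qquad \alpha=\dim\HH,
\]
with one factor $\K^2$ for each \emph{nonadjacent} pair $(u,v)\in A\times B$. A vertex \emph{owns} the factors $\K^2$ of the pairs that contain it. Each vertex of $A$ also owns $\K^\beta$. For every vertex $w$, choose operators $\xi_{w,1},\dots,\xi_{w,r}$ on the tensor product of the factors that $w$ owns, and extend them to $\HH$ by the identity.

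Let $V=\HH^{r\times r}$. For $u\in A$, $v\in B$ and edges $uv$ of $H$, define
\begin{gather*}
W_u=\{(\xi_{u,i}h_j)_{i,j}:h_1,\dots,h_r\in\HH\},\qquad
W_v=\{(\xi_{v,j}h_i)_{i,j}:h_1,\dots,h_r\in\HH\},\\
Y_{uv}=\{(\xi_{u,i}\xi_{v,j}h)_{i,j}:h\in\HH\}.
\end{gather*}
Adjacent vertices own no common factor, so their operators commute. Thus $Y_{uv}\subseteq W_u\cap W_v$ for every choice of the operators.

The choices form an affine space, on which a lower bound for the dimension of a sum of these subspaces is a Zariski open condition. Consequently, \emph{finitely many such bounds hold together for a generic choice, as soon as each of them holds for some choice}. A \emph{scalar choice} is one of the form $\xi_{w,i}=z_{w,i}I$ with $z_w\in\K^r$. It gives the ordinary product code, tensored with $\HH$.

\begin{Lemma}\label{lem:bip}
A generic choice gives an arrangement on $H$ in which every pair $(S,T)$ with $|S|+|T|\le r$ is free. For suitable $\beta$, so is every pair with
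\[
|S|+\Delta(T)+\sqrt{|T|}\le r .
\]
\end{Lemma}
\begin{proof}
A scalar choice with the $z_w$ in general position is an arrangement. Hence so is a generic choice. It remains to find, for each given $(S,T)$, one choice that satisfies the required dimension bound.

Put $S_A=S\cap A$, $S_B=S\cap B$ and $m=r-|S|$, and rename the index set $[r]$ as the disjoint union $S\sqcup[m]$. For nonadjacent $u\in S_A$ and $v\in S_B$, let $\sigma_{uv}$ and $\tau_{uv}$ act on the factor of $(u,v)$ as $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. Their commutator is invertible. For adjacent $u$ and $v$ put $\sigma_{uv}=\tau_{uv}=0$. For $u\in S_A$ and $v\in S_B$ choose
\[
\xi_{u,u}=I,\qquad \xi_{u,v}=\sigma_{uv},\qquad \xi_{v,v}=I,\qquad \xi_{v,u}=\tau_{uv},
\]
and let all other operators of vertices in $S$ be zero. Then the arrays in $W_S$ vanish on the block $[m]\times[m]$.

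For the vertices outside $S$, choose the operators with indices in $[m]$ so that the projection of $Y_T$ to this block has dimension $\alpha|T|$. If $|T|\le m$, scalars in general position do this, because $T$ has at most $m$ vertices in each class. In the second case we use Lemma \ref{lem:sparse}, taking for $\beta$ a common multiple of the finitely many values needed. Thus $\dim(W_S+Y_T)\ge\dim W_S+\alpha|T|$.

It remains to bound $\dim W_S$. The space $W_{S_A}$ consists of the arrays $(c_{ij})$ whose rows in $S_A$ are arbitrary, whose rows in $[m]$ vanish, and for which
\[
c_{vj}=\sum_{u'\in S_A}\sigma_{u'v}c_{u'j}\qquad(v\in S_B).
\]
Likewise, $W_{S_B}$ consists of the arrays whose columns in $S_B$ are arbitrary, whose columns in $[m]$ vanish, and for which
\[
c_{iu}=\sum_{v'\in S_B}\tau_{uv'}c_{iv'}\qquad(u\in S_A).
\]
The two dimensions add up to $\alpha r|S|$. An array in the intersection is determined by its entries $c_{uv}$ with $u\in S_A$ and $v\in S_B$. Computing its entry $c_{vu}$ in the two possible orders gives
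\[
\sum_{u'\in S_A,\ v'\in S_B}\big(\sigma_{u'v}\tau_{uv'}-\tau_{uv'}\sigma_{u'v}\big)c_{u'v'}=0 .
\]
Operators on different factors commute, so only the term $(u',v')=(u,v)$ survives. Hence $c_{uv}=0$ whenever $u$ and $v$ are nonadjacent. The intersection therefore has dimension at most $\alpha e(S)$, and $\dim W_S\ge\alpha(r|S|-e(S))$.
\end{proof}

\begin{Lemma}\label{lem:near}
Let $r\ge3$, and let $H$ be a complete bipartite graph minus a matching, with at least $r$ vertices in each class. For $\beta=1$, a generic choice gives a $(3r-2)$-good arrangement whose spaces span $V$.
\end{Lemma}
\begin{proof}
Here $t=3$ and $e_3(H)\le2$. By Lemma \ref{lem:bip}, any $r$ vertices of $A$ span $V$, and (\ref{good}) holds for $|S|=3$. If $S$ is a nonadjacent pair from opposite classes, it suffices to check (\ref{good}) for $|T|\le r-2$, and Lemma \ref{lem:bip} applies again.

Otherwise $|S|\le2$, and $S$ has $j$ vertices in $A$ and $l$ in $B$, with $e(S)=jl$ and $\gamma(S)\ge\max\{j,l\}$. For a general scalar choice, $V/W_S\cong\K^{r-j}\otimes\K^{r-l}\otimes\HH$, so $\rho(S,\emptyset)=r(j+l)-jl$. Any $r-\max\{j,l\}$ or fewer edges avoiding $S$ are independent in this quotient. This gives (\ref{good}).
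\end{proof}

\subsection{Multigraphs}
We say that a multigraph has \emph{type} $(\mu,x)$ if, after deleting some $x$ edges, every pair of vertices is joined by at most $\mu$ edges.

\begin{Lemma}\label{lem:multi}
Let $G$ be admissible of type $(\mu,x)$, and let $r\ge6\mu(\kappa+1)+4x$. Then $G$ carries a $k$-good arrangement.
\end{Lemma}
\begin{proof}
Call the $x$ deleted edges \emph{exceptional}. Form $G'$ by replacing each exceptional edge $uv$ with two pendant edges, one at $u$ and one at $v$, which end at new vertices.

\emph{Step 1: covering.} We construct spaces for $G'$ such that a pair $(S,T')$, with $S$ a set of vertices of $G$, is free whenever
\begin{equation}\label{cover}
2\mu|S|+\Delta(T')+\sqrt{2\mu|T'|}\le r .
\end{equation}
If $\mu=0$, then $G'$ is a union of disjoint stars, each with at most $x\le r$ edges. Take independent $r$-dimensional spaces for the centers and independent lines in them for the edges. No spaces are needed for the new vertices.

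If $\mu\ge1$, give the edges labels $\phi(e)\in\mathbb{Z}_\mu$, distinct on parallel edges. Let $H$ have the vertices $(v,l,\epsilon)$, where $v$ is a vertex of $G'$, $l\in\mathbb{Z}_\mu$ and $\epsilon=\pm1$. For each edge $e=uv$ and all $l,\epsilon$, join $(u,l,\epsilon)$ to $(v,\phi(e)-l,-\epsilon)$. Then $H$ is simple and bipartite, and $e$ lifts to a perfect matching between the fibers over $u$ and $v$.

Take the arrangement of Lemma \ref{lem:bip} on $H$, and assign to each vertex or edge of $G'$ the sum of the spaces of its $2\mu$ lifts. A fiber has $2\mu\le r$ vertices and no edges, so its sum is direct. We obtain an arrangement on $G'$ whose width, now denoted $\alpha$, is $2\mu$ times the original one. Lifting multiplies $|S|$, $e(S)$ and $|T'|$ by $2\mu$ and preserves $\Delta(T')$. So (\ref{cover}) implies freeness.

\emph{Step 2: gluing.} For each exceptional edge, identify the spaces of its two pendant edges by an isomorphism. This amounts to factoring $V$ by a subspace of dimension at most $x\alpha$. Assign the common image to the exceptional edge. We claim that in the quotient
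\begin{equation}\label{claim}
\mbox{a pair $(S,T)$ of $G$ is free whenever } |S|\le\kappa \mbox{ and } \Delta(T)+|T|\le r .
\end{equation}

Let $T'$ consist of the non-exceptional edges of $T$ and all the new pendant edges at vertices outside $S$. Then $\Delta(T')\le\Delta(T)+x$ and $|T'|\le|T|+2x$. Since $\Delta(T)\le r/2$, we have $\Delta(T)+|T|/4\le5r/8$. Using $\sqrt{2\mu y}\le2\mu+y/4$, the left side of (\ref{cover}) is at most
\[
2\mu(\kappa+1)+\tfrac32x+\tfrac58r\le r .
\]
Thus $(S,T')$ is free in $G'$.

Let $x_j$ be the number of exceptional edges with $j$ ends in $S$, and let $x_T$ be the number in $T$. With $e(S)$ counted in $G$,
\[
\rho(S,T')\ge r|S|-(e(S)-x_2)+(|T|-x_T)+x_1+2x_0 .
\]
Passing to the quotient lowers this by at most $x=x_0+x_1+x_2$. Discarding the $x_0-x_T$ exceptional edges that avoid $S$ and are not in $T$ lowers it by at most $x_0-x_T$. What is left is the image of $W_S+Y_T$, with the bound $r|S|-e(S)+|T|$. This proves (\ref{claim}). The case $|S|=1$, $T=\emptyset$ shows that each $W_v$ injects into the quotient, so we have an arrangement on $G$.

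\emph{Step 3: goodness.} For $T=\emptyset$, (\ref{good}) follows from (\ref{claim}). Let $|S|<\kappa$ and $0<|T|\le r-\gamma(S)$. Choose a vertex $v$ of maximum degree in $T$. Let $T_0$ be the set of edges of $T$ at $v$, let $T_1=T\setminus T_0$, and let $g$ be the number of edges from $v$ to $S$. Then $\Delta(T_1)+|T_1|\le|T|\le r$, so $(S\cup\{v\},T_1)$ is free.

The space $W_S+Y_T$ contains the spaces of $|T_0|+g\le r$ edges at $v$, and these are independent in $W_v$. Hence
\[
\rho(S,T)\ge\rho(S\cup\{v\},T_1)-(r-|T_0|-g)\ge r|S|-e(S)+|T| . \qedhere
\]
\end{proof}

\section{The GHWs of Optimal LRCs}\label{sec:opt}
In this section we turn good arrangements into codes and compare them with the bound of Theorem \ref{thm:upper}.

\subsection{Codes with a Prescribed Overlap Multigraph}
\begin{Lemma}\label{lem:code}
Let $G$ have $N$ vertices and $b<s$ edges. Suppose that it carries an $\ell$-good arrangement of width $\alpha$ whose spaces span dimension at least $k\alpha$, where $k\ge\ell$. Then over some finite field of characteristic $p$ there is an array $(Ns-b,k,r,\delta)$ LRC with sub-packetization $\alpha$ and the following properties.
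\begin{enumerate}
\item[(a)] It has a minimal cover by $N$ repair groups of size $s$ with overlap multigraph $G$.
\item[(b)] For $k-i+1\le\ell$ we have $d_i\ge n-k+i-j(\delta-1)$, where $j$ is the largest integer below $\lceil\ell/r\rceil$ with $jr-e_j(G)\le k-i$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The coordinates are the edges of $G$ and, for each vertex $v$, a further $s-\deg v\ge1$ \emph{private} coordinates. Let $R_v$ consist of the edges and private coordinates at $v$. To a private coordinate $c$ at $v$ assign the span $Y_c$ of $\alpha$ generic vectors of $W_v$. Then any $r$ coordinates of $R_v$ span $W_v$.

For a set $X$ of coordinates put $Y_X=\sum_{c\in X}Y_c$. Choose a generic linear map $\pi:V\to\K^{k\alpha}$, so that $\dim\pi(Y_X)=\min\{k\alpha,\dim Y_X\}$ for all $X$. The images under $\pi$ of bases of the spaces $Y_c$ form a $k\alpha\times n\alpha$ matrix of full rank, with entries in some finite field $\F_q$. It generates an array code in which any $r$ coordinates of $R_v$ determine the others. This gives (a).

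For (b), put $m=k-i+1$. By the choice of $j$ and the definition of goodness,
\begin{equation}\label{next}
(j+1)r-e_{j+1}(G)\ge m .
\end{equation}
We must show that $\dim Y_X\ge m\alpha$ whenever $|X|\ge m+j(\delta-1)$. For a vertex set $S$, let $T_S$ and $P_S$ be the sets of edges and of private coordinates in $X\setminus R_S$. Apply Rado's theorem on independent transversals \cite{Rado}, in its defect form, modulo the span of the edges in $X$. Since the private vectors are generic, it gives
\[
\alpha^{-1}\dim Y_X=\min_S\big(\rho(S,T_S)+|P_S|\big).
\]

If $|S|>j$, the term is at least $m$, by (\ref{next}) and (\ref{good}) for a $(j+1)$-subset of $S$. Let $|S|\le j$ and $\gamma=\gamma(S)$. Since $|R_S|=s|S|-e(S)$,
\begin{equation}\label{count}
r|S|-e(S)+|T_S|+|P_S|\ge m+(j-|S|)(\delta-1).
\end{equation}
If $|T_S|\le r-\gamma$, we conclude by (\ref{good}). Otherwise apply (\ref{good}) to $r-\gamma$ of the edges of $T_S$. There are two cases.
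\begin{enumerate}
\item If $|S|=j$, then $r|S|-e(S)+r-\gamma\ge(j+1)r-e_{j+1}(G)\ge m$.
\item If $|S|<j$, note that $|T_S|\le b-\gamma$. So at most $b-r\le\delta-2$ edges were dropped, while (\ref{count}) has a surplus of at least $\delta-1$.
\end{enumerate}
In both cases the term is at least $m$.
\end{proof}

\begin{Theorem}\label{thm:realize}
Let $G$ be admissible of type $(\mu,x)$, and let $r\ge6\mu(\kappa+1)+4x$. For every prime $p$ there is an optimal array $(n,k,r,\delta)$ LRC of characteristic $p$ that is covered by repair groups with overlap multigraph $G$ and has the weight hierarchy
\[
d_i=D_i(G),\qquad 1\le i\le k .
\]
\end{Theorem}
\begin{proof}
Lemmas \ref{lem:multi} and \ref{lem:code}, with $\ell=k$, give a code with $d_i\ge D_i(G)$ for all $i$. In particular, it is optimal. The proof of Theorem \ref{thm:upper}, applied to the cover in Lemma \ref{lem:code}(a), gives $d_i\le D_i(G)$.
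\end{proof}

\begin{Example}
A simple graph has type $(1,0)$, so it only needs $r\ge6(\kappa+1)$. For instance, let $r\ge36$ and $k=5r-4$, and let $G$ be the incidence graph of any projective plane of order $m$. Then $N=2(m^2+m+1)$, $b=(m+1)N/2$, and $e_j(G)=j-1$ for $1\le j\le5$. For every $s>b$ we obtain an optimal LRC of length $Ns-b$ in every characteristic, whatever the order of the plane.
\end{Example}

\subsection{Existence and Best Weight Hierarchies}
To treat large $a$, we need extremal multigraphs whose multiplicities are not much above the average.

\begin{Lemma}\label{lem:balanced}
For each $\kappa\ge2$ there is a constant $f(\kappa)$ such that, for all $N\ge\kappa$ and $a\ge0$, the value $\ex(N,\kappa,a)$ is attained by a multigraph with all multiplicities at most $a/\binom\kappa2+f(\kappa)$.
\end{Lemma}
\begin{proof}
Write $a=\lambda\binom\kappa2+y$ with $0\le y<\binom\kappa2$. Subtract $\lambda$ from every multiplicity of an extremal multigraph. This gives integer weights $w$ on the pairs. Writing $w(S)$ for the weight inside $S$, we have $w(S)\le y$ for every $\kappa$-set, and $w([N])\ge0$. By averaging, $w(U)\le\binom{|U|}2$ whenever $|U|\ge\kappa$.

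Call $U$ \emph{clean} if $w(S)\le y$ for all $S\subseteq U$ with $|S|\le\kappa$. Suppose that some clean $U$ has $w(U)\ge w([N])$. Giving multiplicity $\lambda$ to all pairs not inside $U$ then produces an extremal multigraph with multiplicities at most $\lambda+y$, as required.

Suppose that $U$ is not clean, $w(U)\ge0$ and $|U|>2\kappa+y$. Among the subsets of $U$ of size at most $\kappa$, choose $S$ of maximum weight and, subject to that, of maximum size. Then $|S|<\kappa$, and every vertex of $U\setminus S$ has total weight at most $-1$ to $S$. Put $u=|U\setminus S|$, and let $-z$ be the total weight between $S$ and $U\setminus S$. Thus $z\ge u$ and
\[
w(U\setminus S)=w(U)+z-w(S).
\]
We claim that $z>w(S)$. Otherwise, add $g=\kappa-|S|$ random vertices of $U\setminus S$ to $S$ and take expectations. For some $\theta\in[0,1]$ we get
\[
y\ge w(S)-\frac guz+\theta\big(z-w(S)\big)\ge z\Big(1-\frac gu\Big)\ge u-g=|U|-\kappa,
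\]
a contradiction. So removing $S$ increases the weight by at least $1$.

Start with $U=[N]$ and repeat this step. Either we reach a clean set, and we are done, or we reach a set with $\kappa\le|U|\le2\kappa+y$. In the latter case there were at most $\binom{2\kappa+y}2$ steps, so $N$ is bounded in terms of $\kappa$.

For each of the finitely many remaining pairs $(N,y)$, fix an integer weighting $w^*$, with negative values allowed, that has maximum total weight subject to $w^*(S)\le y$ on all $\kappa$-sets. Let $f_0$ bound the absolute values of all these weights. If $\lambda\ge f_0$, then $\lambda+w^*$ is an extremal multigraph. If $\lambda<f_0$, all multiplicities are at most $a<f_0\binom\kappa2$. So $f(\kappa)=(f_0+1)\binom\kappa2$ works.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $n$ and $\delta\ge2$ be arbitrary, and let $k>r$.
\begin{enumerate}
\item Suppose that $r\ge24a$, and let $w_1,\dots,w_k$ be integers. An optimal $(n,k,r,\delta)$ LRC with $d_i\ge w_i$ for all $i$ exists over some alphabet if and only if some admissible $G$ has $D_i(G)\ge w_i$ for all $i$.
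\item For every $\kappa\ge14$ there is a constant $r_0(\kappa)$ with the following property. Suppose that $r\ge24a$, or that $\kappa\ge14$ and $r\ge r_0(\kappa)$. Then an optimal $(n,k,r,\delta)$ LRC exists over some alphabet if and only if
\[
N\ge\kappa\qquad\mbox{and}\qquad b\le\ex(N,\kappa,a).
\]
\end{enumerate}
In both parts the code can be taken to be an array code of any prescribed characteristic.
\end{Theorem}
\begin{proof}
Necessity is Theorem \ref{thm:upper}.

Let $G$ be admissible and put $h=\lfloor\kappa/2\rfloor$. Let $\mu$ be the $h$-th largest multiplicity among all pairs, and let $x$ be the total excess of the multiplicities over $\mu$. The $h$ heaviest pairs lie within $\kappa$ vertices, so $h\mu+x\le a$. Since $\kappa+1\le4h$,
\[
6\mu(\kappa+1)+4x\le24(h\mu+x)\le24a .
\]
Thus, if $r\ge24a$, Theorem \ref{thm:realize} applies to every admissible $G$. This proves 1) and the first case of 2).

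For the second case, let $G$ consist of $b$ edges of the multigraph of Lemma \ref{lem:balanced}. It has type $(\mu,0)$ with
\[
6\mu(\kappa+1)\le\frac{12(\kappa+1)}{\kappa(\kappa-1)}\,r+6(\kappa+1)f(\kappa).
\]
For $\kappa\ge14$ the coefficient of $r$ is less than $1$. So Theorem \ref{thm:realize} applies once $r$ is large in terms of $\kappa$.
\end{proof}

\section{Limits of Linear Codes}\label{sec:lin}
In this section the parameters force the repair groups to form a complete bipartite graph minus a matching. Array codes realize this pattern by Lemma \ref{lem:near}, and we show that linear codes cannot.

\subsection{The Generalized Singleton-like Bound}
\begin{Theorem}\label{thm:ghwsep}
Let $r\ge3$, $h\ge r+2$ and $s\ge h(h+1)$, and put
\[
n=(2h+1)s-h(h+1)+1,\qquad k=r^2,\qquad i=r^2-3r+3 .
\]
In every characteristic, some array $(n,k,r,\delta)$ LRC with $\alpha=2$ attains (\ref{gsingleton}) for this $i$. No linear $(n,k,r,\delta)$ LRC over any field does.
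\end{Theorem}
\begin{proof}
Here $k-i+1=3r-2$, $N=2h+1$ and $b=h(h+1)-1$. Let $H$ be $K_{h,h+1}$ minus one edge. Lemmas \ref{lem:near} and \ref{lem:code} give the array code, and $\alpha=2$ because only one pair is missing.

Suppose that a linear LRC attains the bound, and take a minimal cover by repair groups. By Lemma \ref{lem:structure}(b) and (\ref{overlap}), every overlap multigraph of these groups has $e_3\le2$. We use $\ex(m,3,2)=\lfloor m^2/4\rfloor$; see the proof of \cite[Theorem 12]{Khabbazian}. Any $N+1$ groups would give at least $s+b>(h+1)^2$ edges. So there are exactly $N$ groups, and every overlap multigraph $G$ has exactly $b$ edges.

A double edge of $G$ would be a whole component, giving $b\le2+h(h-1)$, which is false. So $G$ is simple and triangle-free. A non-bipartite triangle-free graph on $2h+1$ vertices has at most $h^2+1$ edges \cite{Erdos}, so $G$ is bipartite. Since $(h-1)(h+2)<b$, we get $G\cong H$.

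This holds for \emph{every} overlap multigraph. If some group had size less than $s$, we could redirect an edge to create a double edge. If a coordinate lay in three groups, its tree would contain a path $u,v,w$, and replacing $uv$ by $uw$ would create a triangle. Hence all groups have size $s$, and each edge of $H$ is a coordinate lying in exactly two of them. By Lemma \ref{lem:structure}(a), each group has rank $r$, and the union of two disjoint groups has rank $2r$. Any $r$ generator columns of a group form a basis of its span.

Choose groups $A_0,\dots,A_{r+1}$ in one class and $B_0,\dots,B_{r+1}$ in the other, with $A_0\cap B_0=\emptyset$. Let $g_{uv}$ be the generator column of the coordinate $A_u\cap B_v$. The vectors $g_{jl}$ with $1\le j,l\le r$ span $A_1,\dots,A_r$. They therefore span every group of the second class, and then every group of the first. Since $k=r^2$, they form a basis.

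For $u,v\in\{0,r+1\}$ and $1\le j,l\le r$, expand inside $B_l$ and inside $A_j$:
\[
g_{ul}=\sum_{j=1}^r\Gamma^u_{jl}\,g_{jl},\qquad g_{jv}=\sum_{l=1}^r\Theta^v_{jl}\,g_{jl}.
\]
All coefficients are nonzero, because any $r$ columns of a group are independent. In our basis, the span of $A_u$ consists of the arrays $(\lambda_l\Gamma^u_{jl})$, and the span of $B_v$ of the arrays $(\lambda'_j\Theta^v_{jl})$. So these spans meet nontrivially if and only if the entrywise quotient $\Gamma^u/\Theta^v$ has rank one. This is the case for the three pairs $(u,v)\ne(0,0)$. Entrywise,
\[
\frac{\Gamma^0}{\Theta^0}=\frac{\Gamma^0}{\Theta^{r+1}}\cdot\frac{\Theta^{r+1}}{\Gamma^{r+1}}\cdot\frac{\Gamma^{r+1}}{\Theta^0},
\]
so $\Gamma^0/\Theta^0$ has rank one as well. Then $\rk(A_0\cup B_0)<2r$, a contradiction.
\end{proof}

\begin{Remark}
The last step is an analogue of Gallucci's theorem on transversals of skew lines, a classical geometric form of the commutativity of the field.
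\end{Remark}

\begin{Example}
For $(n,k,r,\delta)=(301,9,3,28)$, some array LRC with $\alpha=2$ has $d_3=239$, while every linear LRC has $d_3\le238$.
\end{Example}

\subsection{The Minimum Distance with Availability Two}
An LRC has \emph{availability two} if every coordinate lies in two repair groups that have only this coordinate in common; see \cite{CaiMiao}.

\begin{Theorem}\label{thm:dsep}
Let $r\ge3$, $s\ge2r^2$, $n=s(s+1)$ and $k=3r-2$. In every characteristic there is an optimal array $(n,k,r,\delta)$ LRC with availability two. Every such code satisfies
\[
\binom{2r\alpha}{r\alpha}\ge s+1,\qquad\mbox{and hence}\qquad \alpha>\frac{\log_2 s}{2r}.
\]
In particular, if $s\ge\binom{2r}r$, no linear LRC with these parameters and availability two is optimal, over any field.
\end{Theorem}
\begin{proof}
\emph{Existence.} Let $H$ be $K_{s+1,s+1}$ minus a perfect matching, and take the generic arrangement of Lemma \ref{lem:near}. In it, $(S,T)$ is also free when $|S|\le1$ and $T$ is a matching of size $k-r|S|$. Indeed, in a scalar choice the tensors $z_u\otimes z_v$ for $uv\in T$ can be chosen one at a time, and rank-one tensors span $\K^r\otimes\K^r$, which has dimension $r^2\ge k$.

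Use the $n$ edges of $H$ as coordinates, and project generically to $\K^{k\alpha}$ as in Lemma \ref{lem:code}. The $s$ edges at a vertex form a repair group, so the code has availability two. For optimality we must show that $\dim Y_X\ge k\alpha$ whenever $|X|=k+2(\delta-1)=2s+r-2$.

Let $S=\{v:W_v\subseteq Y_X\}$. If $|S|\ge3$, we are done by (\ref{good}). Otherwise let $T$ be the set of edges of $X$ avoiding $S$. Then $\Delta(T)<r$ and $|T|\ge(2-|S|)s+r-2+e(S)$.
\begin{enumerate}
\item If $|S|=2$, then $\gamma(S)\le2-e(S)$. Apply (\ref{good}) to $r-2+e(S)$ edges of $T$.
\item If $|S|\le1$, then by K\"onig's theorem $T$ contains a matching of size at least $|T|/r\ge(4-2|S|)r\ge k-r|S|$. Apply the freeness established above.
\end{enumerate}
In both cases $\dim Y_X\ge k\alpha$.

\emph{The repair groups are forced.} Consider all repair groups of an optimal LRC with availability two. By Lemma \ref{lem:structure}(a), the empty set is closed. So no coordinate is constant, and every group has at least $\delta\ge5$ coordinates. By Lemma \ref{lem:structure}(b), two distinct groups share at most two coordinates. Thus no group lies in the union of two others, and by (b) again any three distinct groups cover at least $3s-2$ coordinates.

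By availability, each group meets at least two others. It follows that all groups have size $s$, that two groups share at most one coordinate, and that no three groups meet pairwise in three different coordinates.

The other groups that meet a given group $R$ are therefore pairwise disjoint outside $R$. So there are at most $\lfloor s^2/(s-1)\rfloor=s+1$ of them, and at most one coordinate of $R$ lies in more than two groups.

Suppose that a coordinate $c$ lies in three groups $R_1,R_2,R_3$. There are $(s-1)^2+1$ coordinates outside their union. For each $j$, the $s-1$ other groups that meet $R_j\setminus\{c\}$ avoid the other two of $R_1,R_2,R_3$, and they cover $(s-1)^2$ of these coordinates. So all but at most three of these coordinates lie in three groups. Then some group contains at least $s-4\ge2$ such coordinates, a contradiction.

Hence every coordinate lies in exactly two groups. The intersection graph of the groups is $s$-regular and triangle-free, and it has $2s+2$ vertices. A triangle-free graph whose minimum degree exceeds $2/5$ of its order is bipartite \cite{AES}. So this graph is $H$.

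\emph{The bound on $\alpha$.} Name the groups $A_0,\dots,A_s$ and $B_0,\dots,B_s$, so that $A_j\cap B_l=\emptyset$ exactly when $j=l$. For an array code, let $U_j$ and $U'_l$ be the spans of the generator columns of $A_j$ and $B_l$. They have dimension at most $r\alpha$. By Lemma \ref{lem:structure}(a), $\rk(A_j\cup B_j)=2r$, so $U_j\cap U'_j=0$. For $j\ne l$, the shared coordinate gives $U_j\cap U'_l\ne0$. By Lov\'asz's theorem \cite{Lovasz}, a family of pairs of subspaces of dimension at most $m$ with this intersection pattern has at most $\binom{2m}m$ members. Therefore $s+1\le\binom{2r\alpha}{r\alpha}$.
\end{proof}

\begin{Example}
For $(n,k,r,\delta)=(420,7,3,18)$ and availability two, some array LRC has $d=380$, while every linear LRC has $d\le379$.
\end{Example}

\begin{Remark}
The sub-packetization in Theorem \ref{thm:realize} cannot be bounded in terms of $k$ and $r$ either. Take $k=3r-2$, and let $G$ be $K_{h,h}$ minus a perfect matching. The last paragraph of the proof shows that every optimal array code with these repair groups has $\binom{2r\alpha}{r\alpha}\ge h$.
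\end{Remark}

\section{Conclusions}\label{sec:con}
For $r\ge24a$, the existence and the best weight hierarchies of optimal $(n,k,r,\delta)$ LRCs over arbitrary alphabets are governed exactly by admissible multigraphs, and array codes of any characteristic achieve them. The existence criterion extends to all $a$ when $\kappa\ge14$ and $r\ge r_0(\kappa)$. Linear codes can fall short of array codes for the GHWs and, under availability two, for the minimum distance.

We have not proved the criterion for the remaining pairs $(k,r)$, and the constants $24$ and $14$ are not optimized. Evaluating $\ex(N,\kappa,a)$ includes the open problem of the densest graphs of given girth, as it already does for $\delta=2$ \cite{Khabbazian}. Our general construction is not explicit, and its sub-packetization is far above the lower bound of Section \ref{sec:lin}. Finally, we do not know whether there are parameters for which, with no availability requirement, an optimal LRC exists but no linear code over any field is optimal.

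\end{document}
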